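\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dH}{\mathsf{d}_{\mathrm H}}

\begin{document}
\title{Subcube Counts via Prediction and an Extremal Problem for Locally Rich Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $d\ge2$. The first part of this paper determines, up to factors depending on $d$, the largest number of $d$-dimensional subcubes in which a set of at most $N$ binary $n$-vectors can contain a prescribed pattern, for $n^{2d}\le N\le 2^n$. The exponent of $n$ is the covering radius of the pattern. The second part concerns a parameter in an entropy bound of Sason. Call a set $m$-rich if any two of its points at Hamming distance $d$ span a subcube containing at least $m$ of its points. How many such pairs can an $m$-rich set have? We find the order of magnitude for every $m$ when $n^{2d}\le N\le 2^{n^{1/d}}$, and up to $N=2^n$ for all $m$ outside an explicit interval. If the dimension is unrestricted, the answer drops from order at least $N^{3/2}$ to order $N\log^d N$ as soon as $m$ exceeds $\frac34\,2^d$, except for $d=3,5,7$, where the thresholds are $7$, $26$ and $99$.
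\end{abstract}

\section{Introduction}

Entropy gives short proofs of many counting bounds for sets of binary vectors. A standard example is the edge-isoperimetric inequality, by which $N$ points of $\{0,1\}^n$ determine at most $\frac12N\log N$ pairs at Hamming distance~1 (see \cite{Harper} and \cite[Theorem~4.2]{BLM}). This bound does not involve the dimension. No comparable bound holds at distance~2, since any two unit vectors are at that distance.

For a fixed distance $d$, Rashtchian and Raynaud \cite{RR} bounded the number of pairs by $Nn^{\lfloor d/2\rfloor}$ times explicit logarithmic factors, which is optimal up to a constant. Kirshner and Samorodnitsky \cite{KS} obtained bounds in which $d$ may grow with $n$, and Mudgal, Schildkraut and Zakharov \cite{MSZ} recently improved their constant for $d=2$. These results use only the cardinality of the set. Sason \cite{Sason} brought in a local parameter $m_d$, a lower bound on the number of points of the set in the subcube spanned by any of its pairs at distance $d$. His bound, derived from a generalized Han's inequality, gains a factor of $\log m_d$. Jakhar \emph{et al.} \cite{J1,J2} extended this approach to arbitrary families of error positions.

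We ask how much the parameter $m=m_d$ is really worth. To our knowledge, this question has not been considered. It turns out that $m$ controls the exponent of $n$. The exponent remains $\lfloor d/2\rfloor$ as long as $m$ is at most the volume of a Hamming ball of radius $\lceil d/2\rceil$ in $\{0,1\}^d$. For larger $m$, the maximal number of pairs has order
\[
N\,n^{\kappa}\,(\log N)^{d-2\kappa},
\]
where $\kappa$ is the largest integer with $\Pr[\mathrm{Bin}(2\kappa,\frac12)\le\kappa]\ge m2^{-d}$. Theorem~\ref{thm:rich} gives the order for every $m$ when $n^{2d}\le N\le2^n$, with one restriction: if $\kappa\ge1$ in the last formula, then we need $N\le2^{n^{1/d}}$. The upper bound for $\kappa=0$ holds for all $n$ and $N$. It tells exactly how much local richness restores a dimension-free inequality of order $N\log^dN$ (Corollary~\ref{cor:threshold}).

For the smaller values of $m$, the answer follows from a general counting theorem, valid for $n^{2d}\le N\le 2^n$, in which the pair of points is replaced by an arbitrary pattern in $\{0,1\}^d$ (Theorem~\ref{thm:pattern}). Throughout, $d$ is fixed, and we do not optimize the constants that depend on it.

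Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:patterns} states the counting theorem and a companion result on centers of subcubes, and relates them to the literature. Both are proved in Section~\ref{sec:proofs}. Section~\ref{sec:problem} treats the extremal problem and its consequence for influences. Two lemmas needed there are proved in the appendices.

\section{Preliminaries and Notation}\label{sec:prelim}

The following conventions are in force.
\begin{itemize}
\item $d\ge2$ is a fixed integer, $q\triangleq\lfloor d/2\rfloor$, and $[n]\triangleq\{1,\dots,n\}$.
\item $f\lesssim g$ means that $f\le Cg$ with $C$ depending only on $d$, and $f\asymp g$ means that $f\lesssim g\lesssim f$.
\item Logarithms are to base~2. We always assume $n\ge 2$ and $2\le N\le2^n$, and set
\[
L\triangleq\log N,\qquad \lambda\triangleq\log(2n/L)\ge1 .
\]
\item $\dH$ is the Hamming distance, and $\binom{u}{\le r}\triangleq\sum_{i\le r}\binom ui$.
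\item $x\oplus S$ is the vector $x$ with the coordinates in $S$ flipped, and $x_{<i}\triangleq(x_1,\dots,x_{i-1})$.
\item A \emph{$k$-subcube} is a word $Q\in\{0,1,*\}^n$ with $k$ stars, which mark its \emph{free} coordinates. It is identified with its set of $2^k$ vertices.
\end{itemize}

\begin{definition}[Patterns]
A \emph{pattern} is a nonempty set $\cH\subseteq\{0,1\}^d$. For $A\subseteq\{0,1\}^n$, let $c_\cH(A)$ be the number of $d$-subcubes $Q$ such that $A\cap Q$, read on the free coordinates, contains an image of $\cH$ under an automorphism of the $d$-cube.
\end{definition}

\begin{definition}[Covering radius]
The \emph{covering radius} of $\cH$ is $\rho(\cH)\triangleq\max_y\min_{h\in\cH}\dH(y,h)$. Let $b(\cH)$ be the least size of a set $J\subseteq[d]$ such that the projection of $\cH$ on $J$ has covering radius at least $\rho(\cH)$.
\end{definition}

Note that $\rho(\cH)\le b(\cH)\le d$. We use three known facts.

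\begin{proposition}\label{prop:known}
\begin{enumerate}[a)]
\item For finitely valued random variables $Z,X_1,\dots,X_d$, the set function $T\mapsto\mathrm I(X_T;X_{T^{\rm c}}\,|\,Z)$ is nonnegative and submodular (apply \cite[Proposition~1c]{Sason} for each value of $Z$).
\item The subsets of $[u]$ can be partitioned into chains, each consisting of one set of every size $i,i+1,\dots,u-i$ for some $i$ \cite{BTK}.
\item There is a code in $\{0,1\}^u$ with minimum distance greater than $d$ and at least $2^u/\binom u{\le d}$ words (the Gilbert bound).
\end{enumerate}
\end{proposition}

\section{Subcube Counts via Prediction}\label{sec:patterns}

\subsection{The Covering Radius as an Exponent}

The next theorem shows that $\rho(\cH)$ and $b(\cH)$ determine how often a pattern can occur.

\begin{theorem}\label{thm:pattern}
Let $\cH\subseteq\{0,1\}^d$ be a pattern with $\rho=\rho(\cH)$ and $b=b(\cH)$. If $n^{2d}\le N\le2^n$, then
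\begin{equation}\label{eq:pattern}
\max_{A\subseteq\{0,1\}^n,\ |A|\le N}c_\cH(A)\;\asymp\;N\,n^{\rho}L^{d-\rho}\lambda^{\rho-b}\;\asymp\;NL^d\,2^{\rho\lambda}\lambda^{\rho-b}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:upper} and~\ref{sec:lower}.
\end{IEEEproof}

Since $\lambda^d\lesssim2^{\lambda/2}$, the dominant patterns in any collection are those with the largest $\rho$ and, among these, the smallest $b$.

\begin{corollary}
Let $1\le m\le2^d$ and $n^{2d}\le N\le 2^n$. Let $\rho$ be the largest integer with $\binom d{\le d-\rho}\ge m$, and let $b\ge\rho$ be the least integer with $2^{d-b}\binom b{\le b-\rho}\ge m$. The maximal number of $d$-subcubes containing at least $m$ points of a set of at most $N$ points has the order given in \eqref{eq:pattern}.
\end{corollary}
\begin{IEEEproof}
If a projection of $\cH$ on $b'$ coordinates has covering radius at least $\rho'$, then $|\cH|\le2^{d-b'}\binom{b'}{\le b'-\rho'}$. Equality holds for the product of a ball and a cube. Hence $\rho$ and $b$ are the parameters of the dominant patterns of size at least $m$.
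\end{IEEEproof}

The following result explains why a radius appears. Every small subcube has a center, and from any vertex near $A$ only a few directions can lead towards a center.

\begin{proposition}\label{prop:center}
Let $A\subseteq\{0,1\}^n$ with $1\le|A|\le N$, and let $\Lambda\triangleq\lceil4^{d+1}\ln(2^dN)\rceil$, so that $\Lambda\asymp L$. There are sets $D(x)\subseteq[n]$, for $x\in\{0,1\}^n$, with the following properties.
\begin{enumerate}[a)]
\item If $x$ is within distance $d$ of $A$, then $|D(x)|\le\Lambda$.
\item Every subcube of dimension at most $d$ has a vertex $z$, its \emph{center}, such that each vertex $x$ of the subcube differs from $z$ only in coordinates of $D(x)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Section~\ref{sec:center}.
\end{IEEEproof}

\subsection{Connections to Earlier Counting Results}

\begin{remark}
Two cases of Theorem~\ref{thm:pattern} are well known. The full cube has $\rho=b=0$, and here Bollob\'as and Radcliffe \cite{BR} found the exact maximum. An antipodal pair has $\rho=q$ and $b=2q$, and the upper bound follows from \cite[Theorems~2 and~3]{RR}. The proof in \cite{RR} uses compressions, which need not preserve a general pattern.
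\end{remark}

\begin{remark}
Theorem~\ref{thm:pattern} is an analogue for the cube of the theorems of Alon \cite{Alon} and of Friedgut and Kahn \cite{FK} on the number of copies of a fixed graph or hypergraph in a host of given size. The inducibility and statistics problems of \cite{GH,AAG} also count $d$-subcubes, but they prescribe the intersection (or its size) exactly and leave $|A|$ free.
\end{remark}

\begin{remark}
The proof of Proposition~\ref{prop:center}a is the potential argument for the weighted majority algorithm of Littlestone and Warmuth \cite{LW}. Item~b) uses the stability of exponential weights under small changes of the data, which is familiar from differential privacy \cite{MT}.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:pattern}}\label{sec:upper}

Let $\cC$ be the family of subcubes counted by $c_\cH(A)$. Each of them meets $A$, so $|\cC|\le Nn^d\le N^2$. For a word $u$ over $\{0,1,*\}$, let $\#(u)$ be the number of members of $\cC$ with prefix $u$. For $v\in\{0,1\}$, define
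\[
p(v|u)\triangleq\frac{\#(uv)}{\#(u0)+\#(u1)},\qquad
w(v|u)\triangleq\frac Ln+\min\Bigl\{\lambda,\ \log\frac1{p(v|u)}\Bigr\},
\]
where $p(v|u)=\frac12$ if the denominator vanishes.

For $Q\in\cC$, the ratios $\#(Q_{<i+1})/\#(Q_{<i})$, $i\in[n]$, are at most~1 and have product $1/|\cC|$. If $Q_i\ne*$, then $p(Q_i|Q_{<i})$ is at least the $i$-th ratio. Therefore
\begin{equation}\label{eq:loss}
\sum_{i:\,Q_i\ne*}w(Q_i|Q_{<i})\le L+\log|\cC|\le3L .
\end{equation}
If $Q\in\cC$ has free coordinates $i_1<\dots<i_d$ and $x\in Q$, let
\[
\sigma(Q,x)\triangleq\prod_{j=1}^dw(x_{i_j}|Q_{<i_j}).
\]
We sum this score over the incidences between $A$ and $\cC$ in two ways.

First, fix $x$. A subcube through $x$ is determined by $i_1,\dots,i_d$, and the $j$-th factor of its score depends only on $i_1,\dots,i_j$. Fix $i_1,\dots,i_{j-1}$, and among the members of $\cC$ through $x$ with these first free coordinates, let $Q^*$ have the largest $i_j$. Every smaller possible value $i$ of $i_j$ is a fixed coordinate of $Q^*$, and its factor equals $w(Q^*_i|Q^*_{<i})$. By \eqref{eq:loss}, the sum of the $j$-th factor over all possible $i_j$ is at most $3L+1+\lambda\le6L$. Summing over $i_d,\dots,i_1$ in turn gives
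\begin{equation}\label{eq:score1}
\sum_{Q\in\cC:\,x\in Q}\sigma(Q,x)\le(6L)^d .
\end{equation}

Next, fix $Q\in\cC$. We claim that
\begin{equation}\label{eq:score2}
\max_{x\in A\cap Q}\sigma(Q,x)\gtrsim2^{-\rho\lambda}\lambda^{b-\rho}.
\end{equation}
Automorphisms preserve $\rho$ and $b$, so we may regard $\cH$ as a subset of $A\cap Q$. For $j\in[d]$, choose $y_j$ with $p_j\triangleq p(y_j|Q_{<i_j})\le\frac12$, and let $s_j\triangleq\min\{\lambda,\log(1/p_j)\}\in[1,\lambda]$. The symbol $y_j$ has weight at least $s_j$. The other symbol has weight at least $L/n+p_j\ge2^{-s_j}$. Hence
\[
\sigma(Q,h)\ge\prod_{j:\,h_j\ne y_j}2^{-s_j}\prod_{j:\,h_j=y_j}s_j,\qquad h\in\cH .
\]
Let $J\triangleq\{j:s_j\ge\lambda/(2d)\}$. There are two cases.
\begin{itemize}
\item Some $h\in\cH$ differs from $y$ in at most $\rho-1$ coordinates of $J$. Its score is at least $2^{-(\rho-1)\lambda-\lambda/2}\gtrsim2^{-\rho\lambda}\lambda^d$.
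\item No such $h$ exists. Then the projection of $\cH$ on $J$ has covering radius at least $\rho$, so $|J|\ge b$. Choose $h\in\cH$ with $\dH(h,y)\le\rho$. It agrees with $y$ in at least $b-\rho$ coordinates of $J$, so its score is at least $2^{-\rho\lambda}(\lambda/(2d))^{b-\rho}$.
\end{itemize}
This proves \eqref{eq:score2}. Summing \eqref{eq:score1} over $x\in A$ now gives $|\cC|\lesssim NL^d2^{\rho\lambda}\lambda^{\rho-b}$.

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:pattern}}\label{sec:lower}

The assumptions imply $n\ge16$ and $L\ge8d$. Let $n'\triangleq\lfloor n/2\rfloor$. If $L>n'$, then $\lambda\asymp1$, and a subcube of dimension $\lfloor L\rfloor$ attains \eqref{eq:pattern}. Assume that $L\le n'$.

Let $\cB_k$ be the set of vectors of weight at most $k$ in $\{0,1\}^{n'}$, and let
\[
k_0\triangleq\max\bigl\{d,\lfloor L/(16\lambda)\rfloor\bigr\}.
\]
Then $L/\lambda\lesssim k_0\le n'/8$. Also $|\cB_{k_0}|\le\sqrt N$. For $k_0=d$ this holds because $|\cB_d|\le n^d$, and otherwise because
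\[
\log|\cB_{k_0}|\le k_0\log\frac{en}{k_0}\le\frac L{16\lambda}\log(8e\lambda2^\lambda)\le\frac L2 .
\]
For $0\le k\le k_0$, define
\begin{equation}\label{eq:Ak}
A_k\triangleq\cB_k\times\{0,1\}^{\nu},\qquad \nu\triangleq\lfloor\log(N/|\cB_k|)\rfloor .
\end{equation}
Here $L/2-1\le\nu\le L$. Thus $A_k$ fits into $\{0,1\}^n$, and $N/2<|A_k|\le N$.

Let $1\le k\le k_0$, $b\le d$ and $0\le r\le\min\{k,b\}$. Since $|\cB_k|\le2\binom{n'}k$, the number of $b$-subcubes of $\{0,1\}^{n'}$ with exactly $k-r$ fixed ones is
\begin{equation}\label{eq:ballcount}
\binom{n'}{k-r}\binom{n'-k+r}{b}\gtrsim|\cB_k|\,k^rn^{b-r}.
\end{equation}
In each of them, all vertices with at most $r$ ones on the free coordinates belong to $\cB_k$.

After an automorphism, every $h\in\cH$ has at most $b-\rho$ ones among its first $b$ coordinates. Take $k=k_0$ and $r=b-\rho$ in \eqref{eq:ballcount}, and multiply each of these subcubes by any $(d-b)$-subcube of $\{0,1\}^\nu$. This gives $c_\cH(A_{k_0})\gtrsim N(L/\lambda)^{b-\rho}n^\rho L^{d-b}$, as required.

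\subsection{Proof of Proposition~\ref{prop:center}}\label{sec:center}

Given $x$ and $i$, assign the weight $2^{-\dH(x_{<i},y_{<i})}$ to each $y\in A$. Let $W_i(x)$ be the total weight, and let $p_i(v|x)$ be the fraction of it carried by the points with $y_i=v$. Define
\[
D(x)\triangleq\bigl\{i:\ p_i(1-x_i|x)\ge\tfrac12\,4^{-d}\bigr\}.
\]
We have $W_1(x)=|A|$ and $W_{i+1}(x)=W_i(x)\bigl(1-\frac12p_i(1-x_i|x)\bigr)$. If $x$ is within distance $d$ of $A$, then
\[
2^{-d}\le W_{n+1}(x)\le Ne^{-4^{-d-1}|D(x)|},
\]
which proves Item~a).

For Item~b), fix a vertex $x'$ of the subcube. At each free coordinate $i$, choose $z_i$ with $p_i(z_i|x')\ge\frac12$. Replacing $x'$ by another vertex $x$ changes each weight by a factor of at most $2^d$, so $p_i(z_i|x)\ge\frac12 4^{-d}$. Hence $x_i\ne z_i$ implies $i\in D(x)$.

\section{An Extremal Problem for Locally Rich Sets}\label{sec:problem}

\subsection{Problem Formulation}

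For $A\subseteq\{0,1\}^n$, let $e_d(A)$ be the number of unordered pairs in $A$ at distance $d$. A $d$-subcube is \emph{spanned} if it contains such a pair. For $2\le m\le2^d$, the set $A$ is \emph{$m$-rich} if every spanned subcube contains at least $m$ points of $A$. This is precisely the condition under which $m_d=m$ may be used in \cite[Theorem~2]{Sason}. We seek the order of
\[
F_{d,m}(n,N)\triangleq\max\bigl\{e_d(A):\ A\subseteq\{0,1\}^n\text{ is $m$-rich},\ |A|\le N\bigr\}.
\]

\subsection{Problem Motivation}

In \cite{Sason}, $A$ is the set of sequences allowed by a constraint, and $e_d(A)$ counts the pairs that $d$ bit errors can turn into each other. Richness says that many hybrids of any such pair are also allowed. It is thus a weak form of convexity: every set is 2-rich, and subcubes are $2^d$-rich. A subcube has only about $NL^d$ pairs at distance $d$, whereas a Hamming ball can have more than $Nn^q$. The problem is to locate the transition between these behaviors.

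\subsection{Analysis}

The critical values of $m$ are
\[
B\triangleq\binom d{\le\lceil d/2\rceil},\qquad M_k\triangleq2^{d-2k}\binom{2k}{\le k},\quad0\le k\le q .
\]
Let $\gamma(u)\triangleq2^{-u-1}\binom u{\lfloor u/2\rfloor}$. Then
\begin{equation}\label{eq:gamma}
M_k=2^d\bigl(\tfrac12+\gamma(2k)\bigr),\qquad\gamma(2k+1)=\gamma(2k+2)=\frac{2k+1}{2k+2}\,\gamma(2k).
\end{equation}
In particular, $\gamma$ is nonincreasing, $\gamma(u+2)\ge\frac12\gamma(u)$, and $M_0=2^d>M_1=\frac342^d>\dots>M_q$. For even $d$ we have $B=M_q$. For odd $d$ we have $B=2^d\bigl(\frac12+2\gamma(d+1)\bigr)>M_q$. If $m>B$, define $\kappa\in\{0,\dots,q-1\}$ by
\begin{equation}\label{eq:kappa}
M_{\kappa+1}<m\le M_\kappa .
\end{equation}

\subsubsection{Constructions}
Let $n^{2d}\le N\le2^n$. If $L>n'$, then a subcube of dimension $\lfloor L\rfloor$ shows that $F_{d,m}\asymp Nn^d$ for every $m$. Assume that $L\le n'$.

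Suppose that two points of $\cB_k$ differ in $g$ coordinates. One of them has at least $\lceil g/2\rceil$ ones there, so their subcube contains at least $\binom g{\le\lceil g/2\rceil}$ points of $\cB_k$. Thus $\cB_k$ is $B$-rich. Also $g\le2k$, and $2^{d-g}\binom g{\le\lceil g/2\rceil}\ge M_{\lfloor g/2\rfloor}$ for $g\le d$. Thus the set $A_k$ in \eqref{eq:Ak} is $M_{\min\{k,q\}}$-rich. We obtain three constructions.
\begin{itemize}
\item $A_{k_0}$ is $M_q$-rich. By \eqref{eq:ballcount} with $(b,r)=(2q,q)$, it has $e_d\gtrsim Nn^qL^{d-q}\lambda^{-q}$.
\item For odd $d$, replace the factor $\{0,1\}^\nu$ of $A_{k_0}$ by a code in $\{0,1\}^{n'}$ with $2^\nu$ words and minimum distance greater than $d$. Such a code exists by Proposition~\ref{prop:known}c, since $2^\nu\le2^{n'}/|\cB_d|$. The product is $B$-rich. By \eqref{eq:ballcount} with $(b,r)=(d,q+1)$, it has $e_d\gtrsim Nn^q(L/\lambda)^{q+1}$.
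\item $A_\kappa$ is $M_\kappa$-rich and has $e_d\gtrsim Nn^\kappa L^{d-2\kappa}$. This is clear for $\kappa=0$, and otherwise follows from \eqref{eq:ballcount} with $(b,r)=(2\kappa,\kappa)$.
\end{itemize}

\subsubsection{Upper bounds for $m\le B$}
If $A$ is $m$-rich, then $e_d(A)\le2^{d-1}\sum_\cH c_\cH(A)$, summed over the patterns of size at least $m$ that contain an antipodal pair. A projection of such a pattern on $u$ coordinates has covering radius at most $\lfloor u/2\rfloor$. Hence $\rho\le q$, and $\rho=q$ forces $b\ge2q$. If $\rho=q$ and $b=2q$, then $|\cH|\le M_q$. For $n^{2d}\le N\le 2^n$, Theorem~\ref{thm:pattern} therefore shows that the first construction has the optimal order when $m\le M_q$, and the second when $M_q<m\le B$.

\subsubsection{Frames}
From now on, $m>B$, $N\ge2$ is arbitrary, and $A$ is $m$-rich with $|A|\le N$. Let $E\triangleq2e_d(A)>0$ be the number of ordered pairs at distance $d$. Counting rich subcubes is no longer enough, and we must use that \emph{every} spanned subcube is rich. The idea is to splice two spanned subcubes into a new pair at distance $d$. No splicing rule can yield more than $E$ pairs, and this restricts the typical pattern. We begin by passing to a homogeneous subfamily, in the spirit of the delta-system method \cite{Furedi}.

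There are at least $2^{-d}E$ spanned subcubes. By a random choice, there is a partition $[n]=V_1\cup\dots\cup V_d$ such that at least a fraction $d!/d^d$ of them have one free coordinate $i_j$ in each $V_j$. Record each of these as a \emph{frame} $\omega=(z,i_1,\dots,i_d)$, where $z$ is its center from Proposition~\ref{prop:center}. For $T\subseteq[d]$, write $i_T\triangleq\{i_j:j\in T\}$ and $\omega(T)\triangleq z\oplus i_T$. Then
\begin{equation}\label{eq:cheap}
i_T\subseteq D(\omega(T)),\qquad|D(\omega(T))|\le\Lambda .
\end{equation}
Let $\cH$ be the most frequent value of the family $\{T:\omega(T)\in A\}$, and let $\cF_0$ consist of the frames with this value. Then $E\lesssim|\cF_0|\le E$ and $|\cH|\ge m$.

Call $T$ a \emph{split} if $T,T^{\rm c}\in\cH$. Splits exist because the subcubes are spanned. Two indices in $[d]$ are \emph{equivalent} if no split contains exactly one of them. Let $U$ be the set of indices that are equivalent to no other index.

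A \emph{$j$-line} is a maximal set of frames in $\cF_0$ that agree in all entries, including $z$, except possibly $i_j$. Let $\deg_j(\omega)$ be the size of the $j$-line through $\omega$.

\begin{lemma}\label{lem:regular}
For every integer $\theta\ge\Lambda$, there are $\Gamma\subseteq[d]$ and $\cF\subseteq\cF_0$ with $|\cF|\gtrsim E$ such that the following hold.
\begin{enumerate}[a)]
\item $\deg_j(\omega)>\theta$ for all $j\in\Gamma$ and $\omega\in\cF$.
\item Let $j\ne l$, and let $T,T'\in\cH$ satisfy $T\triangle T'=[d]\setminus\{j,l\}$. If $j\in\Gamma\cap T$, then $l\in\Gamma\setminus T$.
\item For $l\in U\setminus\Gamma$, the entry $i_l$ takes $\lesssim\theta$ values among the frames of $\cF$ with any given center.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $K\ge2$ be an integer, chosen below. For each $\omega\in\cF_0$, one of the intervals $(K^s\theta,K^{s+1}\theta]$, $0\le s\le d$, contains none of its $d$ degrees. Hence there are $s$, $\Gamma$ and $\cF_1\subseteq\cF_0$ such that, on $\cF_1$,
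\[
\deg_j>K^{s+1}\theta\quad(j\in\Gamma),\qquad\deg_j\le K^s\theta\quad(j\notin\Gamma),
\]
and $|\cF_1|\ge cE$, where $c=c(d)>0$ does not depend on $K$. Fix $K>2/c$. Item~a) holds on $\cF_1$.

For Item~b), take $\omega\in\cF_1$ and another frame $\omega'$ on its $j$-line, with $j$-th entry $i'_j$. There are at least $cEK^{s+1}\theta$ choices. The points $x=\omega(T)$ and $y=\omega'(T')$ lie in $A$. They differ exactly in $i_j$, $i'_j$ and the coordinates $i_a$ with $a\ne j,l$, so their distance is $d$. The pair $(x,y)$ determines these entries, up to interchanging $i_j$ and $i_j'$. If $l\in T$, then $i_l$ has at most $\Lambda$ values by \eqref{eq:cheap}, and each determines $z$. If $l\notin T\cup\Gamma$, then $z$ is already determined, and $i_l$ has at most $K^s\theta$ values. In either case, $cEK^{s+1}\theta\le2EK^s\theta$, which contradicts the choice of $K$.

For Item~c), let $(Z,X_1,\dots,X_d)$ be uniform on $\cF_1$, and let $f(T)\triangleq\mathrm I(X_T;X_{T^{\rm c}}|Z)$. Let $X'$ be a conditionally independent copy of $X$ given $Z$. If $T$ is a split, then $Z\oplus X_T$ and $Z\oplus X'_{T^{\rm c}}$ are points of $A$ at distance $d$, and they determine $(Z,X_T,X'_{T^{\rm c}})$. Consequently,
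\[
\log|\cF_1|+f(T)=\mathrm H(Z,X_T,X'_{T^{\rm c}})\le\log E,
\]
so $f(T)\le\log(1/c)$. By Proposition~\ref{prop:known}a, $f(S\cap T)\le f(S)+f(T)$. For $l\in U$, the set $\{l\}$ is an intersection of fewer than $d$ splits, and thus $f(\{l\})\lesssim1$.

Now consider the information density
\[
\imath_l\triangleq\log\frac{\mathsf P(X_l\,|\,Z,X_{[d]\setminus\{l\}})}{\mathsf P(X_l\,|\,Z)} .
\]
It satisfies $\mathbb E[\imath_l]=f(\{l\})$ and $\mathbb E[2^{-\imath_l}]\le1$. Since $\max\{\imath_l,0\}\le\imath_l+2^{-\imath_l}$, Markov's inequality gives a family $\cF\subseteq\cF_1$, with $|\cF|\ge\frac12|\cF_1|$, on which $\imath_l$ is bounded above by a constant for all $l\in U$. For $l\in U\setminus\Gamma$, the numerator above is at least $1/(K^s\theta)$. Hence $\mathsf P(X_l|Z)\gtrsim1/\theta$ on $\cF$, which proves Item~c).
\end{IEEEproof}

Given the output of Lemma~\ref{lem:regular}, put $P\triangleq U\setminus\Gamma$ and $G\triangleq[d]\setminus P$. Fix $T\in\cH$. A frame of $\cF$ can be specified in four steps: choose $x=\omega(T)\in A$; choose $i_T$ within $D(x)$, which determines $z$; choose $i_{P\setminus T}$ by Lemma~\ref{lem:regular}c; and choose $i_{G\setminus T}$ freely. Therefore
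\begin{equation}\label{eq:encode}
E\lesssim N\,\theta^{\,d-|G\setminus T|}\,n^{|G\setminus T|},\qquad T\in\cH .
\end{equation}
The next two lemmas control the size of $G$.

\begin{lemma}\label{lem:chains}
Either $|G|\le2\kappa$, or else $\Gamma=[d]$ and $|\cH|\le2^d\bigl(\frac12+2\gamma(d+1)\bigr)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:chains}.
\end{IEEEproof}

\begin{lemma}\label{lem:trees}
If $\theta\ge\Lambda n^{1/(2d)}$ and $\Gamma=[d]$, then $E\lesssim N$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:trees}.
\end{IEEEproof}

\subsubsection{The case $\kappa=0$}
Here $|\cH|>\max\{B,\frac342^d\}$. Take $\theta=\Lambda$. We rule out the second alternative of Lemma~\ref{lem:chains}. For odd $d$, it says that $|\cH|\le B$. For $d=2$, it gives $|\cH|\le3$. For even $d\ge8$, it gives $|\cH|<\frac342^d$, since $2\gamma(9)=\frac{126}{512}$.

For $d=4,6$, we use Lemma~\ref{lem:regular}b directly. When $\Gamma=[d]$, it forbids $T,T'\in\cH$ with $T\cup T'=[d]$ and $|T\cap T'|=2$.
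\begin{itemize}
\item If $d=4$, then $\cH$ misses at least three 3-sets, and one of $[4]$ and $\{1,2\}$. So $|\cH|\le12$.
\item If $d=6$, then the complements of the 4-sets in $\cH$ are pairwise intersecting 2-sets. There are at most five of them, so $\cH$ misses at least ten 4-sets. For each $a$, it also misses one of $[6]\setminus\{a\}$ and $\{a,a+1,a+2\}$ (modulo~6). So $|\cH|\le48$.
\end{itemize}
Both conclusions contradict $|\cH|>\frac342^d$. Hence $G=\varnothing$, and \eqref{eq:encode} gives $E\lesssim NL^d$.

\subsubsection{The case $\kappa\ge1$}
Assume that $L^d\le n$. Since $\kappa+1\le d/2$, we have $L^{\kappa+1}\le\sqrt n$. Our goal is
\begin{equation}\label{eq:goal}
E\lesssim Nn^\kappa L^{d-2\kappa}.
\end{equation}

\emph{Step 1: the shape of $\cH$.}
Apply Lemma~\ref{lem:regular} with $\theta=\Lambda\lceil n^{1/(2d)}\rceil$, and keep the resulting sets $P$ and $G$ for the rest of the proof. By Lemmas~\ref{lem:chains} and~\ref{lem:trees}, we may assume that $|G|\le2\kappa$. If some $T\in\cH$ has $|G\setminus T|\le\kappa-1$, then \eqref{eq:encode} gives $E\lesssim Nn^{\kappa-1/2}L^{d-\kappa+1}$, which implies \eqref{eq:goal}.

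Otherwise, the existence of a split shows that $|G|=2\kappa$, and then $|T\cap G|\le\kappa$ for all $T\in\cH$. Exactly $M_\kappa$ sets satisfy this inequality. Let $\cT\triangleq\{T\subseteq[d]:|T\cap G|=\kappa\}$, which has size $2^{d+1}\gamma(2\kappa)$. By \eqref{eq:gamma} and \eqref{eq:kappa},
\begin{equation}\label{eq:full}
|\cT\setminus\cH|<M_\kappa-M_{\kappa+1}=\frac{|\cT|}{4\kappa+4}.
\end{equation}

\emph{Step 2: the entries in $P$.}
Apply Lemma~\ref{lem:regular} to $\cF_0$ again, now with $\theta=\Lambda$, and call the result $\Gamma',\cF'$. Note that $|P|=d-2\kappa\ge2$. For distinct $j,l\in P$, the map $T\mapsto T\triangle([d]\setminus\{j,l\})$ divides the members of $\cT$ that contain $j$ and $l$ into $|\cT|/8$ pairs. By \eqref{eq:full}, one of these pairs lies in $\cH$, so $j\notin\Gamma'$ by Lemma~\ref{lem:regular}b. Thus $P\subseteq U\setminus\Gamma'$. Among the frames of $\cF'$ with a given center, each entry $i_l$ with $l\in P$ therefore takes $\lesssim L$ values.

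\emph{Step 3: splicing at a common vertex.}
Fix $P'\subseteq P$ with $|P'|=|P|-2$. Choose $T\in\cT$ and a bijection $\pi\colon T\cap G\to G\setminus T$ uniformly at random. Each of the $\kappa+2$ sets
\[
T,\qquad T\triangle(G\cup P'),\qquad T\triangle\{j,\pi(j)\}\quad(j\in T\cap G)
\]
is uniform on $\cT$. By \eqref{eq:full} and the union bound, we can fix $T$ and $\pi$ so that all of them lie in $\cH$.

For $x\in A$, let $\cF'_x\triangleq\{\omega\in\cF':\omega(T)=x\}$. Step~2 and the encoding that led to \eqref{eq:encode} give two bounds:
\begin{enumerate}[(i)]
\item $\cF'_x$ has $\lesssim n^\kappa L^{d-2\kappa}$ frames with given $i_{T\cap G}$;
\item for $j\in T\cap G$, it has $\lesssim n^{\kappa-1}L^{d-\kappa-1}$ frames with given $(i_j,i_{\pi(j)})$.
\end{enumerate}
Let $\Delta\triangleq|\cF'|/(2N)\gtrsim E/N$. We may assume that $\Delta$ is at least twice the bound in (i), since otherwise \eqref{eq:goal} holds.

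At least half of the frames $\omega\in\cF'$ lie in a class $\cF'_x$ of size at least $\Delta$. Fix such a frame. By (i), for some $j\in T\cap G$, at least $\Delta/(2\kappa)$ frames $\omega'\in\cF'_x$ have $i'_j\ne i_j$. By (ii), the pair $(i'_j,i'_{\pi(j)})$ takes at least
\[
R\triangleq c'\Delta\,n^{1-\kappa}L^{\kappa+1-d}
\]
values on these frames, where $c'=c'(d)>0$. Since $i'_j\in D(x)$, at most $\Lambda$ of the values have $i'_{\pi(j)}=i_{\pi(j)}$. For each remaining value, the points
\[
y=x\oplus i_{G\cup P'},\qquad y'=x\oplus\{i'_j,i'_{\pi(j)}\}
\]
lie in $A$ by the choice of $T$ and $\pi$, and their distance is $(d-2)+2=d$.

Conversely, given $(y,y')$, choose which two of the differing coordinates are the primed ones. This determines $x$ and $i_{G\cup P'}$. The two entries of $\omega$ indexed by $P\setminus P'$ then have $\lesssim L^2$ joint values, using \eqref{eq:cheap} for those in $T$ and afterwards Step~2 for the others. Hence
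\[
\tfrac12|\cF'|\,(R-\Lambda)\lesssim EL^2 .
\]
It follows that $R\lesssim L^2$, so $\Delta\lesssim n^{\kappa-1}L^{d-\kappa+1}\le n^\kappa L^{d-2\kappa}$. This proves \eqref{eq:goal}.

\medskip
The analysis is summarized by the following theorem.

\begin{theorem}\label{thm:rich}
Let $d\ge2$, $2\le m\le2^d$, and $n^{2d}\le N\le2^n$.
\begin{enumerate}[a)]
\item If $m\le M_q$, then $F_{d,m}(n,N)\asymp Nn^qL^{d-q}\lambda^{-q}$.
\item If $M_q<m\le B$ (so $d$ is odd), then $F_{d,m}(n,N)\asymp Nn^q(L/\lambda)^{q+1}$.
\item Let $m>B$, and let $\kappa$ be given by \eqref{eq:kappa}. If $\kappa=0$ or $L^d\le n$, then
\[
F_{d,m}(n,N)\asymp Nn^\kappa L^{d-2\kappa}.
\]
The upper bound in this item does not require $N\ge n^{2d}$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $B<m\le\frac342^d$ and $N>2^{n^{1/d}}$, we have not determined the order in general. In that range $n<L^d$, so $F_{d,m}(n,N)\le NL^{d^2}$, and only a polylogarithmic factor in $N$ is in question. This interval of values of $m$ is empty for $d=2,3,5,7$.
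\end{remark}

\subsection{Comparison of Bounds}

With its second parameter at the default value $\ell_d=1$, the bound of \cite[Theorem~2]{Sason} for an $m$-rich set reads
\[
e_d(A)\le\binom{n-1}{d-1}\frac{|A|\log|A|}{2\log m}.
\]
The bound of \cite[Theorem~5]{J1} coincides with it in this setting. Its order is $Nn^{d-1}L$ for every $m$. The upper bound in Theorem~\ref{thm:rich}a is the one of \cite{RR}, which needs no richness. Theorem~\ref{thm:rich} shows that richness improves on that order precisely when $m>M_q$.

\begin{example}
For $n^{2d}\le N\le2^{n^{1/d}}$, the orders of $F_{d,m}(n,N)/N$ for $d=4,5$ are as follows.
\[
\begin{array}{l|ccc}
d=4 & m\le11 & m=12 & m\ge13\\
 & n^2L^2/\lambda^2 & nL^2 & L^4\\[3pt]\hline
d=5 & m\le22 & 23\le m\le26 & m\ge27\\
 & n^2L^3/\lambda^2 & n^2L^3/\lambda^3 & L^5
\end{array}
\]
For $d=5$, one additional point in each spanned subcube lowers the exponent of $n$ from 2 to~0.
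\end{example}

\begin{corollary}\label{cor:threshold}
Let $m^*\triangleq\max\{\frac342^d,B\}$. Thus $m^*=7,26,99$ for $d=3,5,7$, and $m^*=\frac342^d$ for every other $d\ge2$.
\begin{enumerate}[a)]
\item If $m>m^*$, then every nonempty $m$-rich set, in any dimension, satisfies $e_d(A)\lesssim|A|\log^d|A|$. Subcubes attain this order.
\item If $m\le m^*$, then there are arbitrarily large $m$-rich sets with $e_d(A)\gtrsim|A|^{3/2}$. If $m\le\frac342^d$, there are such sets with $e_d(A)\gtrsim|A|^2$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For even $d$, $B=M_q\le M_1$. For odd $d$, the ratio $B/2^d$ decreases with $d$, and it equals $\frac{99}{128}>\frac34$ at $d=7$ and $\frac{382}{512}<\frac34$ at $d=9$. This gives the values of $m^*$. Item~a) is the case $\kappa=0$ with $N=|A|$.

For Item~b), the set $\cB_1\times\{0,1\}^{d-2}$ is $M_1$-rich, with $|A|\asymp n$ and $e_d(A)\gtrsim n^2$. For odd $d$, the ball $\cB_{q+1}$ is $B$-rich, with $|A|\asymp n^{q+1}$ and $e_d(A)\gtrsim n^{2q+1}$.
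\end{IEEEproof}

\subsection{Influences of Rich Sets}

The average influence $I^{(n,d)}(A)$, defined in \cite{Sason}, is the probability that flipping a uniformly random $d$-set of coordinates of a uniformly random vector changes its membership in $A$. With $\Pr(A)\triangleq|A|2^{-n}$, counting the pairs that leave $A$ gives
\[
I^{(n,d)}(A)=2\Pr(A)\biggl(1-\frac{2e_d(A)}{\binom nd|A|}\biggr).
\]
Corollary~\ref{cor:threshold}a therefore yields the next bound.

\begin{corollary}
Let $n\ge d$, and let $A$ be a nonempty $m$-rich set with $m>m^*$. Then, for a constant $C_d$ depending only on $d$,
\[
I^{(n,d)}(A)\ge2\Pr(A)\biggl(1-C_d\Bigl(\frac{\log|A|}{n}\Bigr)^{d}\biggr).
\]
\end{corollary}

In \cite[Theorem~3]{Sason} with $\ell_d=1$, the subtracted term is linear in $\frac{\log|A|}n$. The present bound is stronger when this ratio is small, and subcubes show that the power $d$ is best possible.

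\appendices

\section{Proof of Lemma~\ref{lem:chains}}\label{app:chains}

We start with a Sperner-type estimate. Let $r\in\{1,2\}$. Let $\mathcal X,\mathcal Y$ be families of subsets of $[u]$ such that no $S\in\mathcal X$ and $S'\in\mathcal Y$ satisfy $S\cup S'=[u]$ and $|S\cap S'|=r$. Then
\begin{equation}\label{eq:sperner}
\frac{|\mathcal X|+|\mathcal Y|}{2^{u+1}}\le\frac12+r\,\gamma(u+r-1).
\end{equation}
To see this, take a chain $S_1\subset\dots\subset S_p$ from Proposition~\ref{prop:known}b. The relations $S_{i+r}\in\mathcal X$ and $S_i^{\rm c}\in\mathcal Y$ exclude each other. So at most $p+\min\{p,r\}$ of the $2p$ relations $S_i\in\mathcal X$, $S_i^{\rm c}\in\mathcal Y$ hold. There are $\binom u{\lfloor u/2\rfloor}$ chains, of which $\binom u{\lfloor u/2\rfloor+1}$ have $p\ge2$. Summing over the chains gives \eqref{eq:sperner}.

Let $Y\triangleq[d]\setminus U$, and let $\tau$ be $|Y|$ minus the number of equivalence classes in $Y$. Each of these classes has at least two elements, so $|Y|\le2\tau$. For $W\subseteq Y$, put
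\[
\cH_W\triangleq\{S\subseteq U:S\cup W\in\cH\},\qquad
\varepsilon_W\triangleq\frac{|\cH_W|+|\cH_{Y\setminus W}|}{2^{|U|+1}}-\frac12 .
\]
The average of $\varepsilon_W$ over $W$ is $\varepsilon\triangleq2^{-d}|\cH|-\frac12$. If $W$ is not a union of classes, then no set $S\cup W$ is a split, and hence $\varepsilon_W\le0$. The unions of classes form a fraction $2^{-\tau}$ of all $W$. Therefore $\varepsilon\le2^{-\tau}\max_W\varepsilon_W$.

Suppose first that $P\ne\varnothing$. Fix $l\in P$, and let $u\triangleq|U\cap\Gamma|$. For $P_1\subseteq P$, put $P_2\triangleq P_1\triangle(P\setminus\{l\})$. By Lemma~\ref{lem:regular}b, inequality \eqref{eq:sperner} with $r=1$ applies to
\begin{align*}
\mathcal X&=\{S\subseteq U\cap\Gamma:\ S\cup P_1\cup W\in\cH\},\\
\mathcal Y&=\{S\subseteq U\cap\Gamma:\ S\cup P_2\cup(Y\setminus W)\in\cH\}.
\end{align*}
Averaging over $P_1$ gives $\varepsilon_W\le\gamma(u)$. Since $|G|=u+|Y|\le u+2\tau$,
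\[
\varepsilon\le2^{-\tau}\gamma(u)\le\gamma(u+2\tau)\le\gamma(|G|).
\]
On the other hand, $|\cH|>M_{\kappa+1}$ means that $\varepsilon>\gamma(2\kappa+1)$. Hence $|G|\le2\kappa$.

Suppose next that $P=\varnothing$, so $U\subseteq\Gamma$. By Lemma~\ref{lem:regular}b, inequality \eqref{eq:sperner} with $r=2$ applies to $\cH_W$ and $\cH_{Y\setminus W}$. Thus $\varepsilon\le2^{1-\tau}\gamma(|U|+1)$. If $\tau\ge1$, then
\[
\varepsilon\le\gamma(|U|+2\tau-1)\le\gamma(d-1)=\gamma(2q).
\]
This gives $|\cH|\le M_q\le B$, a contradiction. So $\tau=0$, whence $U=\Gamma=[d]$ and $\varepsilon\le2\gamma(d+1)$.

\section{Proof of Lemma~\ref{lem:trees}}\label{app:trees}

We first show that every family of more than $B$ subsets of $[d]$ has members $T,T'$, possibly equal, such that
\begin{equation}\label{eq:twosets}
\min T=\min T',\qquad|T|+|T'|=d+2 .
\end{equation}
There are $\binom{d-l}a$ sets of size $a+1$ with least element $l$. Suppose that \eqref{eq:twosets} never holds. Then, for each $l$, the value $a=d/2$ does not occur in the family, and at most one of $a$ and $d-a$ occurs. For $a<d/2$, we have $\binom{d-l}{d-a}\le\binom{d-l}a$. So the family has at most $1+\sum_{l=1}^d\sum_{a<d/2}\binom{d-l}a=B$ members.

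A \emph{$t$-tree} of depth $r$ is a nonempty set of sequences of $r$ distinct coordinates in which every proper prefix, including the empty one, can be continued by at least $t$ different entries. Let $\cZ(t)$ be the set of points $z$ that have a $t$-tree of depth $d$, each of whose sequences lists the free coordinates of a spanned subcube through $z$. Such points are within distance $d$ of $A$, so $|\cZ(t)|\lesssim Nn^d$. With $C\triangleq2^{2^d+1}$, we claim that
\begin{equation}\label{eq:expand}
|\cZ(Ct)|\le\frac\Lambda t\,|\cZ(t)|,\qquad t\ge\Lambda .
\end{equation}

Let $z\in\cZ(Ct)$. Color each sequence of its tree by the family $\{T:z\oplus i_T\in A\}$. Working from the leaves upwards, give each prefix the most frequent color of its continuations. There are at most $2^{2^d}$ colors, so this yields a monochromatic $2t$-tree. Since $A$ is $m$-rich, its color has more than $B$ members, and hence contains sets $T,T'$ as in \eqref{eq:twosets}. Let $l$ be their least element.

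Fix a prefix $(i_1,\dots,i_{l-1})$ of this tree. Let $i_l$ be any of its at least $2t$ continuations, and let $z'\triangleq z\oplus\{i_l\}$. Continue along the tree, keeping one continuation at each level outside $T$ and all continuations at the levels in $T$. Recording only the entries at the levels in $T\setminus\{l\}$ gives a $2t$-tree of depth $|T|-1$ whose sequences $\alpha$ satisfy $z'\oplus\alpha\in A$. In the same way, $T'$ gives a $2t$-tree of depth $|T'|-1$ whose sequences $\beta$ satisfy $z'\oplus\beta\in A$.

Since $2t-d\ge t$, the concatenations $(\alpha,\beta)$ without repeated entries form a $t$-tree of depth $d$. Each of them defines a subcube through $z'$ that is spanned by $z'\oplus\alpha$ and $z'\oplus\beta$. Thus $z'\in\cZ(t)$.

At least $2t-\Lambda\ge t$ choices of $i_l$ lie outside $D(z)$. For these, Proposition~\ref{prop:center}b, applied to the edge $\{z,z'\}$, gives $i_l\in D(z')$. Each $z'\in\cZ(t)$ therefore arises in this way from at most $\Lambda$ points $z$, and \eqref{eq:expand} follows by double counting.

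Finally, let $\Gamma=[d]$. By Lemma~\ref{lem:regular}a, at most $dE/\theta$ lines meet $\cF$. Put $t_0\triangleq\theta|\cF|/(2dE)$. As long as some line contains at least one but fewer than $t_0$ of the remaining frames of $\cF$, delete these frames. At most half of $\cF$ is deleted. The remaining frames with any one center form a $t_0$-tree, so $|\cF|\le2n^d|\cZ(t_0)|$.

Let $p\triangleq4d^2$ and $t\triangleq t_0/C^p\gtrsim\Lambda n^{1/(2d)}$. If $t<\Lambda$, then $n\lesssim1$ and $E\le Nn^d\lesssim N$. Otherwise, $p$ applications of \eqref{eq:expand} give
\[
E\lesssim n^d\Bigl(\frac\Lambda t\Bigr)^{p}|\cZ(t)|\lesssim n^d\cdot n^{-2d}\cdot Nn^d=N .
\]

\end{document}
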